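# Ordering errors in copula plots of long-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The copula plot of Dyer and Owen displays two long-tailed categorical variables after sorting their levels by observed frequency. We determine the cost of that sorting for independent Poisson counts whose marginal means follow a smooth power law with exponent $\alpha>1$, such as the Zipf–Mandelbrot law. We find the asymptotic size, constant included, of the largest fraction of data drawn on the wrong side of any cut. Its order is $N^{-(1-1/\alpha)}$ for $\alpha<2$ and $(\log N/N)^{\alpha/(\alpha+2)}$ for $\alpha\ge2$. For two such margins with unknown labels and arbitrary dependence, we also find the minimax rate for estimating the population copula in the supremum norm. With $\alpha$ now the smaller exponent, the plot attains this rate exactly when $\alpha\ge 2$. For $\alpha<2$ the minimax rate is $(N\log N)^{-(1-1/\alpha)}$, and a deconvolution estimator attains it.

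## 1 Introduction

Customers, movies, words and web pages have no natural order, but they can be sorted by how often they occur. Dyer and Owen (2011) sort both margins of a large table in this way and draw the result as a copula density. The picture tells us about the source of the data only to the extent that the sample order resembles the population order.

Their main theorem concerns this resemblance. Let $X_i\sim\mathrm{Poi}(N\theta_i)$ independently, with $\theta_i=(i+k)^{-\alpha}$, and fix thresholds $0<\sigma<\tau\le\theta_1$. They show that
$$
\mathbb E\Big(\frac1N\sum_i X_i\mathbf 1_{X_i\ge N\tau}\mathbf 1_{\theta_i<\sigma}\Big)\le \frac1N\,\frac{\tau^{1-1/\alpha}}{\alpha(\tau-\sigma)}+o(N^{-1}),\tag{1}
$$
with a companion bound for entities that slip downward. They also obtain a bound of order $N^{1/\alpha-1}$ when $N\tau=1$. These are upper bounds for one pair of separated thresholds at a time. They do not give the error at the worst cut, or the error of the plot, and they do not say whether sorting by counts is the best that can be done.

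We answer these three questions. Theorem 1 treats all cuts at once, with no gap between thresholds, and gives an asymptotic equality. Theorem 2 gives the worst-case error of the plot. Theorem 3 gives the smallest worst-case error of any method. Each result changes form at $\alpha=2$.

The closest other work is Dyer and Owen (2012). For the Zipf law they show that the top $(BN/\log N)^{1/(\alpha+2)}$ entities are correctly ordered, with probability tending to one, when $B<\alpha^2(\alpha+2)/4$. We use their inequality for the difference of two Poisson counts, and their constant reappears in Theorem 1. Hall and Miller (2010) also study how far down a ranking remains exactly right. Our concern is the amount of misplacement beyond that point. When the order of the levels is known, Genest, Nešlehová and Rémillard (2014) show that the empirical checkerboard copula converges at the rate $N^{-1/2}$.

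An effective sample size of $N\log N$ is familiar from the estimation of unlabeled distributions and unseen species. See Valiant and Valiant (2011), Orlitsky, Suresh and Wu (2016), and Han, Jiao and Weissman (2018). From that literature we take the ideas of splitting the sample, estimating a smooth approximation without bias, and proving lower bounds with nearly indistinguishable mixtures. Our problem differs in that it remains hard when both sorted marginal distributions are known exactly.

Section 2 sets up the model and the display. Section 3 treats the ordering of one margin, and Section 4 treats the copula. Section 5 discusses the scope of the results. The proofs are collected in an Appendix.

## 2 The model and the display

### 2.1 Regular ensembles

We call a probability vector $\theta_1>\theta_2>\cdots$ *$\alpha$-regular*, for $\alpha>1$, if
$$
\theta_i-\theta_{i+1}\sim \alpha c\,i^{-\alpha-1}\qquad(i\to\infty)\tag{2}
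$$
for some $c>0$. Then $\theta_i\sim ci^{-\alpha}$. Every Zipf–Mandelbrot law $\theta_i=c(i+k)^{-\alpha}$ with $k>-1$ is $\alpha$-regular. Normalizing $\theta$ only rescales the $N$ in (1).

The counts $X_i\sim \mathrm{Poi}(N\theta_i)$ are independent, with total $T$. We write $A\lesssim B$ when $A\le CB$ for large $N$, where $C$ depends only on the marginal laws. The relation $A\asymp B$ means that both $A\lesssim B$ and $B\lesssim A$.

### 2.2 Three layouts

A layout assigns each entity a subinterval of $[0,1]$, with rare entities toward $0$. We need three of them.

* The *population layout* uses the true order and widths $\theta_i$.
* The *oracle layout* uses the true order and widths $X_i/T$.
* The *sample layout* uses the order of the counts and widths $X_i/T$. As in Dyer and Owen (2011), entities with equal counts share one pooled interval.

Let $w_i(u)$, $w_i^*(u)$ and $\hat w_i(u)$ be the fraction of entity $i$'s interval that lies left of $u$ in these three layouts. Then
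$$
\sum_i\theta_iw_i(u)=\frac1T\sum_iX_iw^*_i(u)=\frac1T\sum_iX_i\hat w_i(u)=u.\tag{3}
$$
When $X_i=0$ we put $\hat w_i(u)=1$, and the value of $w_i^*(u)$ will not matter.

## 3 Ordering at every cut

The oracle and sample layouts use the same counts, so comparing them isolates the effect of sorting. The fraction of the data that belongs left of $u$ but is drawn to the right is
$$
J(u)=\frac1T\sum_iX_i\big(w_i^*(u)-\hat w_i(u)\big)_+ .
$$
By (3), the same fraction crosses $u$ in the other direction. Thus $J$ measures both jumping and slipping. We study
$$
D_N=\sup_{0\le u\le1}J(u),
$$
with $D_N=0$ if $T=0$. This quantity controls every bin boundary of every partition, including partitions chosen after seeing the data.

Two constants enter the answer. For the head of the distribution, put
$$
n_N=\Big(\frac{\alpha^2(\alpha+2)\,cN}{4\log N}\Big)^{1/(\alpha+2)}.
$$
For the tail, define
$$
F(\ell,m)=\frac1\alpha\int_0^\ell\lambda^{-1/\alpha}\,\mathbb P(\mathrm{Poi}(\lambda)<m)\,d\lambda
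$$
for integers $m\ge0$, and interpolate linearly in $m$. Its margins are
$$
F(\ell,\infty)=\frac{\ell^{1-1/\alpha}}{\alpha-1},\qquad F(\infty,m)=\frac{\Gamma(m+1-1/\alpha)}{(\alpha-1)\Gamma(m)}\quad(m=1,2,\dots).
$$
Both increase continuously and strictly from $0$ to $\infty$. Let $\ell_z$ and $m_z$ solve $F(\ell_z,\infty)=F(\infty,m_z)=z$, and set
$$
K_\alpha=\sup_{z>0}\big\{z-F(\ell_z,m_z)\big\}.
$$

**Theorem 1.** *Let $X_i\sim\mathrm{Poi}(N\theta_i)$ independently, where $\theta$ is $\alpha$-regular with constant $c$. Put*
$$
r_N=\begin{cases}K_\alpha\,c^{1/\alpha}N^{-(1-1/\alpha)},&1<\alpha<2,\\[2pt] c\,n_N^{-\alpha},&\alpha\ge2.\end{cases}
$$
*Then $0<K_\alpha<\infty$ for $1<\alpha<2$, and for every $\alpha>1$,*
$$
\mathbb E\,|D_N/r_N-1|\to0\qquad\text{as }N\to\infty .
$$

*Proof.* See Section 6.2. □

For $\alpha<2$ the worst cut falls among entities that are seen a bounded number of times. For $\alpha\ge2$ it is asymptotically the cost of one transposition near rank $n_N$. At $\alpha=2$ the theorem gives $r_N=\frac12\sqrt{c\log N/N}$.

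Fixed thresholds see neither effect. By the elementary bounds (6) below, the left side of (1) is $O(\exp\{-(\sqrt{N\tau-1}-\sqrt{N\sigma})^2\})$, which is exponentially small. The important cuts move toward $u=0$ as $N$ grows, but they may move slowly. For $\alpha=1.1$ and $N=10^8$, the scale $N^{-(1-1/\alpha)}$ is still about $0.19$.

## 4 Accuracy of the copula

Now let $X_{ij}\sim\mathrm{Poi}(Np_{ij})$ independently. Fix an $\alpha_1$-regular $\theta$ and an $\alpha_2$-regular $\varphi$. Let $\mathcal P$ consist of all probability tables $p$ whose row sums are a rearrangement of $\theta$ and whose column sums are a rearrangement of $\varphi$. The dependence is unrestricted, and the labels reveal nothing about the order.

Using primes for the column layouts, the population copula and the plotted copula are
$$
C_p(u,v)=\sum_{i,j}p_{ij}w_i(u)w'_j(v),\qquad \hat C(u,v)=\frac1T\sum_{i,j}X_{ij}\hat w_i(u)\hat w'_j(v).
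$$
The oracle copula $C^*$ is defined like $\hat C$, with the oracle layouts. When $T=0$ we take both to be $uv$. We measure error in the supremum norm $\|\cdot\|$. The error in the mass of any rectangle is at most four times as large.

### 4.1 The sorted plot

**Theorem 2.** *Let $\theta$ be $\alpha_1$-regular, let $\varphi$ be $\alpha_2$-regular, and put $\alpha=\min(\alpha_1,\alpha_2)$. Then*
$$
\sup_{p\in\mathcal P}\mathbb E\|\hat C-C_p\|\asymp\begin{cases}N^{-(1-1/\alpha)},&1<\alpha<2,\\ (\log N/N)^{1/2},&\alpha=2,\\ N^{-1/2},&\alpha>2.\end{cases}
$$
*If $\alpha>2$, then also $\sup_{p\in\mathcal P}\mathbb E\|\hat C-C^*\|=o(N^{-1/2})$.*

*Proof.* See Section 6.3. □

The oracle copula always has error $O(N^{-1/2})$. Ignorance of the order therefore worsens the rate exactly when $\alpha\le2$.

### 4.2 The best possible accuracy

**Theorem 3.** *Under the assumptions of Theorem 2,*
$$
\inf_{\tilde C}\sup_{p\in\mathcal P}\mathbb E\|\tilde C-C_p\|\asymp\begin{cases}(N\log N)^{-(1-1/\alpha)},&1<\alpha<2,\\ (\log N/N)^{1/2},&\alpha=2,\\ N^{-1/2},&\alpha>2.\end{cases}
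$$
*The infimum is over all estimators, which may be randomized and may use $N$, $\theta$ and $\varphi$. For $\alpha<2$ the rate is attained by a randomized estimator that uses only $N$ and the data.*

*Proof.* Section 6.3 covers $\alpha\ge2$. Sections 6.4 and 6.5 cover $\alpha<2$. □

The gain comes from the deep tail. The sorted plot cannot distinguish among entities that were seen once. Deconvolution recovers the aggregate behavior of entities with expected counts as small as $1/\log N$.

The same gain can be had by changing only the order of the rows and columns.

**Corollary 1.** *Under the assumptions of Theorem 2 with $\alpha<2$, there is a randomized ordering of the observed rows and columns, using only $N$ and the data, whose copula has expected error $O((N\log N)^{-(1-1/\alpha)})$ uniformly over $\mathcal P$.*

*Proof.* Let $\tilde C$ be the estimator from Theorem 3. Among the finitely many orderings of the observed rows and columns, with no pooling, choose one whose copula is nearest to $\tilde C$. The true ordering is a candidate, so the error is at most $2\|\tilde C-C_p\|+\|C^*-C_p\|$. The last term has mean $O(N^{-1/2})$ by (12) below. □

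## 5 Discussion

Sorting by counts is asymptotically free when $\alpha>2$. At $\alpha=2$ it costs a factor $\sqrt{\log N}$ that no method can avoid. For $\alpha<2$ it costs a power of $N$, and a factor $(\log N)^{1-1/\alpha}$ of that cost can be recovered.

Theorems 2 and 3 give worst-case rates, without sharp constants. Particular tables may be easier. Corollary 1 is an existence statement: it gives no fast algorithm, and it does not assert that individual entities are ranked better. Finally, all of our results assume Poisson sampling and the spacing condition (2), which excludes ties in the population.

## 6 Appendix: Proofs

Section 6.1 contains bounds that are used throughout. Section 6.2 proves Theorem 1. Section 6.3 proves Theorem 2, and Theorem 3 for $\alpha\ge2$. Sections 6.4 and 6.5 prove the upper and lower bounds of Theorem 3 for $\alpha<2$.

### 6.1 Counts on the square-root scale

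Write $\beta=1/\alpha$, $\lambda_i=N\theta_i$, $y_i=\sqrt{\lambda_i}$ and $\pi_x(\lambda)=e^{-\lambda}\lambda^x/x!$. From (2) we have $y_{i+1}\asymp y_i$, $y_i-y_{i+1}\asymp y_i/i$ and $i\asymp N^\beta y_i^{-2\beta}$, uniformly in $i$. Hence
$$
\lambda_i\asymp N^\beta\int_{y_{i+1}}^{y_i}y^{1-2\beta}dy,\qquad \sum_{y_i\le s}\theta_i\lesssim (s^2/N)^{1-\beta}.\tag{4}
$$
As $i\to\infty$, uniformly in $N$,
$$
(y_i-y_{i+1})^2\sim\frac{\log N}{\alpha+2}\Big(\frac{n_N}{i}\Big)^{\alpha+2}.\tag{5}
$$
The same relation holds with $\asymp$ for all $i$.

For $X\sim\mathrm{Poi}(y^2)$ and $t\ge0$,
$$
\mathbb P\big(\pm(\sqrt X-y)\ge t\big)\le e^{-t^2},\qquad \mathbb E[Xf(X)]=y^2\,\mathbb Ef(X+1).\tag{6}
$$
The inequality is Chernoff's bound combined with $x\log(x/y^2)-x+y^2\ge(\sqrt x-y)^2$. We also use Lemma 1 in the arXiv version of Dyer and Owen (2012), which gives
$$
\mathbb P(X_j\le X_i)\le e^{-(y_j-y_i)^2}\qquad(j<i).\tag{7}
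$$

We say that an event has *high probability* if its probability is $1-O(N^{-2})$. Put $\gamma=3/(\alpha-1)$ and $\eta=\sqrt{(\gamma+2)\log N}$. Let $G$ be the event that

* $X_i=0$ for all $i>N^\gamma$;
* $|\sqrt{X_i}-y_i|\le\eta$ for all $i$;
* $|T-N|\le N^{2/3}$.

Since $\sum_{i>N^\gamma}\lambda_i=O(N^{-2})$, the bounds (6) show that $G$ has high probability.

**Lemma 1.** *For $s\ge0$ and $h>0$ let $W(s,h)=N^\beta h(s+h)^{1-2\beta}$. Then*
$$
\sum_i\lambda_i\big(1+|y_i-s|/h\big)^{-3}\lesssim W(s,h)+(s+h)^2 .
$$
*If the window $[s-h,s+h]$ contains at least two of the $y_i$, then $\sum_{|y_i-s|\le h}\lambda_i\lesssim W(s,h)$.*

*Proof.* Every index in the window, except the largest if there is one, has $[y_{i+1},y_i]$ inside the window. By (4), the $\lambda_i$ for these indices sum to at most a constant times
$$
N^\beta\int_{(s-h)_+}^{s+h}y^{1-2\beta}dy\lesssim W(s,h).
$$
The remaining $\lambda_i$ is at most $(s+h)^2$. If the window contains two indices, it is also smaller than a term already counted. This proves the second claim, and it shows that any window has total $\lesssim W(s,h)+(s+h)^2$. Doubling $h$ multiplies this bound by at most $4$. Summing over windows of radius $2^kh$ with weights $8^{-k}$ gives the first claim. □

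### 6.2 Proof of Theorem 1

Let $n=n(u)$ be an observed entity whose oracle interval contains $u$. Let $m=m(u)\ge1$ be a count whose pooled sample interval contains $u$. At a common endpoint we choose the interval on the left.

**Lemma 2.**

(a) *If $J(u)>0$, there are indices $j\le n\le i$ with $j<i$, $X_j\le X_i$ and $TJ(u)\le(i-j)X_i$.*

(b) *There is a $\delta>0$ such that, on $G$, $J(u)=0$ whenever $n\le\delta n_N$.*

(c) *With high probability, simultaneously for all $u$,*
$$
TJ(u)\lesssim N^\beta(1+y_n)^{1-2\beta}+(1+\lambda_n)\log N .
$$

*Proof.* Call an observed entity a jumper if $w_i^*(u)>\hat w_i(u)$, and a slipper if the reverse holds. Jumpers have $i\ge n$ and $X_i\ge m$. Slippers have $i\le n$ and $X_i\le m$. The total count of either group is at least $TJ(u)$.

For (a), let $i$ be the largest index of a jumper and $j$ the smallest index of a slipper. All slippers lie in $\{j,\dots,i-1\}$ and have counts at most $m\le X_i$.

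For (b), choose $\delta$ so small that (5) makes the gaps adjacent to $y_n$ exceed $2\eta$. On $G$ there is then no pair as in (a).

For (c), let $U_i=|\sqrt{X_i}-y_i|$ and
$$
V(s)=\sum_iX_i\mathbf 1\{U_i\ge|y_i-s|\}.
$$
If $m\ge\lambda_n$, every jumper is counted in $V(y_n)$. If $m<\lambda_n$, every slipper is. Hence $TJ(u)\le V(y_n)$.

Put $\xi=64(1+s)^2$. When $U_i\ge|y_i-s|$ we have $\sqrt{X_i}\le s+2U_i$, so $X_i/\xi\le1+U_i^2/8$. Adding one to $X_i$ changes $U_i$ by at most one. Using independence, the inequality $e^x-1\le xe^x$, and (6), we find
$$
\begin{aligned}
\log\mathbb Ee^{V(s)/\xi}&\le\frac e\xi\sum_i\lambda_i\,\mathbb E\Big[e^{(U_i+1)^2/8}\mathbf 1\{U_i+1\ge|y_i-s|\}\Big]\\
&\lesssim\frac1\xi\sum_i\lambda_i(1+|y_i-s|)^{-3}.
\end{aligned}
$$
By Lemma 1 and Markov's inequality, $V(s)\lesssim W(s,1)+(1+s)^2\log N$ except with probability $N^{-\gamma-2}$. On $G$ we have $n\le N^\gamma$, so a union bound over $s=y_n$ finishes the proof. □

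In both cases below we show that $D_N\lesssim r_N$ with high probability, and that $D_N/r_N\to1$ in probability. Since $D_N\le1$ and $r_N\gtrsim1/N$, these two facts give convergence in mean.

**The case $\alpha<2$.** For $n>\delta n_N$ we have $(1+\lambda_n)\log N\le N^{2/(\alpha+2)+o(1)}=o(N^\beta)$. By Lemma 2, with high probability and uniformly in $u$,
$$
N^{-\beta}TJ(u)\lesssim(1+y_n)^{1-2\beta}+o(1).\tag{8}
$$
The exponent $1-2\beta$ is negative, so $D_N\lesssim N^{\beta-1}$ on this event.

To identify the constant, define
$$
F_N(\ell,m)=(cN)^{-\beta}\sum_iX_i\mathbf 1_{\lambda_i\le\ell}\mathbf 1_{X_i\le m}
$$
for integer $m$, and interpolate linearly. One argument, but not both, may be infinite. The following is a standard occupancy calculation; compare Gnedin, Hansen and Pitman (2007). By (6),
$$
\mathbb EF_N(\ell,m)=(cN)^{-\beta}\sum_i\lambda_i\mathbf 1_{\lambda_i\le\ell}\,\mathbb P(\mathrm{Poi}(\lambda_i)<m).
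$$
The summand is $O(\min(1,\lambda_i))$ for fixed $\ell$ and $m$. For $i=\lceil x(cN)^\beta\rceil$ we have $\lambda_i\to x^{-\alpha}$ and $\lambda_i\lesssim x^{-\alpha}$. Dominated convergence and the substitution $\lambda=x^{-\alpha}$ give $\mathbb EF_N\to F$. The variance is at most $(cN)^{-\beta}\min(m,1+\ell)\,\mathbb EF_N$ when one argument is infinite, and at most $(cN)^{-\beta}m\,\mathbb EF_N$ otherwise. Thus $F_N\to F$ in probability. By monotonicity and continuity of the limit, the convergence is uniform on bounded sets, for $F_N$ and for its two margins.

Given $u$, put $z=Tu/(cN)^\beta$. Let $\hat m=m(u)-1+t$, where $t$ is the fraction of the pooled interval of count $m(u)$ that lies left of $u$. Since $TJ(u)=Tu-\sum_iX_i\min(w_i^*(u),\hat w_i(u))$,
$$
\begin{gathered}
F_N(\infty,\hat m)=z,\qquad F_N(\lambda_{n+1},\infty)\le z\le F_N(\lambda_n,\infty),\\
(cN)^{-\beta}TJ(u)=z-F_N(\lambda_n,\hat m)+O(X_nN^{-\beta}).
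\end{gathered}
$$
Fix $Z>0$. For $z\le Z$, the first line shows that $\lambda_n$ and $\hat m$ are bounded with probability tending to one. On $G$ we then have $X_n\lesssim\log N$. It follows that $\lambda_n-\ell_z\to0$, $\hat m-m_z\to0$ and
$$
(cN)^{-\beta}TJ(u)-\{z-F(\ell_z,m_z)\}\to0
$$
in probability, uniformly over $z\le Z$. Comparison with (8) shows that $K_\alpha<\infty$. Also $K_\alpha>0$, because $F(\ell,m)<F(\ell,\infty)$ for $\ell>0$ and finite $m$.

With probability tending to one, every $u$ with $z>Z$ has $\lambda_n\ge\ell_Z/2$. By (8), these cuts contribute an amount that vanishes as $Z\to\infty$. Hence $(cN)^{-\beta}TD_N\to K_\alpha$ in probability, as required.

**The case $\alpha\ge2$.** Put $\Lambda=Nr_N$, so that $\Lambda\asymp n_N^2\log N$. If $n\ge n_N\log N$, then $(1+\lambda_n)\log N=o(\Lambda)$. Because $1-2\beta\ge0$, we also have
$$
N^\beta(1+y_n)^{1-2\beta}\lesssim N^\beta\Lambda^{1/2-\beta}\asymp n_N\Lambda^{1/2}=o(\Lambda).
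$$
By Lemma 2 it remains to consider $\delta n_N<n<n_N\log N$.

Take the pair $j<i$ of Lemma 2(a). On $G$ we have $y_j-y_i\le2\eta=o(y_n)$. Therefore $i\sim j\sim n$ and $X_i\sim\lambda_n$, uniformly. Put $t=n/n_N$ and $\omega=(i-j)t^{-\alpha}$. Then $TJ(u)\le(1+o(1))\,\omega\Lambda$. By (5),
$$
(y_j-y_i)^2\sim\frac{(i-j)^2}{t^{\alpha+2}}\,\frac{\log N}{\alpha+2}\ \ge\ \omega^{1+2/\alpha}\,\frac{\log N}{\alpha+2},\tag{9}
$$
where we used $i-j\ge1$ and $1+2/\alpha\le2$. The left side is at most $4\eta^2$, so $\omega\lesssim1$. This proves that $D_N\lesssim r_N$ with high probability.

By (5), at most $N^{1/(\alpha+2)+o(1)}$ pairs $j<i\le2n_N\log N$ satisfy $y_j-y_i\le2\eta$. Fix $\epsilon>0$. By (7) and a union bound, with probability tending to one no such pair has both $X_j\le X_i$ and $(y_j-y_i)^2\ge(1+\epsilon)\log N/(\alpha+2)$. Then (9) gives $D_N\le(1+\epsilon+o(1))r_N$.

For the lower bound, consider even $j$ between $(1+\epsilon)n_N$ and $(1+2\epsilon)n_N$. By (5), the gap $g=y_j-y_{j+1}$ satisfies $g^2\le(1-\epsilon')\log N/(\alpha+2)$ for some $\epsilon'\in(0,1)$. The midpoint of $\lambda_j$ and $\lambda_{j+1}$ lies $(1+o(1))g$ standard deviations from each of them. By the Berry–Esseen theorem, each of $X_j$ and $X_{j+1}$ falls strictly on the far side of this midpoint with probability at least
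$$
\Phi\big(-(1+o(1))g\big)-O(1/y_j)\ge N^{-(1-\epsilon')/(2\alpha+4)-o(1)}.
$$
Here $\Phi$ is the standard normal distribution function, and we used $y_j=N^{1/(\alpha+2)+o(1)}$. Thus $\mathbb P(X_j<X_{j+1})\ge N^{-(1-\epsilon')/(\alpha+2)-o(1)}$. There are $N^{1/(\alpha+2)-o(1)}$ independent pairs, so with probability tending to one some pair has $X_j<X_{j+1}$.

Let $u$ be the oracle boundary between that $j$ and $j+1$. Then $w_j^*(u)=0$ and $w_{j+1}^*(u)=1$. The sample layout puts $j$ to the left of $j+1$, so either $\hat w_j(u)=1$ or $\hat w_{j+1}(u)=0$. In both cases, on $G$,
$$
TJ(u)\ge X_j\ge(1-o(1))(1+2\epsilon)^{-\alpha}\Lambda.
$$
Letting $\epsilon\to0$ completes the proof. □

### 6.3 Proof of Theorem 2, and of Theorem 3 for $\alpha\ge2$

From here on $\beta=1/\min(\alpha_1,\alpha_2)$. Our estimators ignore labels, so in upper bounds we may assume that the labels are in the true order.

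**Upper bounds.** For any $b_j\in[0,1]$, the positive terms of $\sum_{i,j}X_{ij}(\hat w_i(u)-w_i^*(u))b_j$ total at most $TJ(u)$, and so do the negative terms in absolute value. Changing one margin at a time gives
$$
\|\hat C-C^*\|\le D_N+D_N',\tag{10}
$$
where $D_N'$ refers to the columns.

Next let
$$
\Delta=\sup_{u,v}\Big|\frac1T\sum_{i,j}X_{ij}w_i(u)w_j'(v)-C_p(u,v)\Big|.
$$
Each $w(u)$ is a convex combination of indicators of sets $\{i\ge n\}$, or is zero. So $\Delta$ is at most the Kolmogorov distance between a bivariate distribution function and its empirical version from $T$ independent draws. The inequality of Kiefer (1961) gives
$$
\mathbb P(\sqrt T\Delta>t\mid T)\le Ce^{-t^2}\tag{11}
$$
with a universal constant $C$.

On the observed entities, both $w(u)$ and $w^*(u)$ have the form $(0,\dots,0,t,1,\dots,1)$, so one dominates the other. Hence
$$
\frac1T\sum_iX_i|w_i^*(u)-w_i(u)|=\Big|u-\frac1T\sum_iX_iw_i(u)\Big|\le\Delta .
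$$
The same holds for the columns. Therefore $\|C^*-C_p\|\le3\Delta$ and
$$
\sup_p\mathbb E\|C^*-C_p\|\lesssim N^{-1/2}.\tag{12}
$$
Theorem 1, (10) and (12) give all the upper bounds in Theorem 2.

**A family of tables.** For the lower bounds we assume, by symmetry, that $\alpha=\alpha_1$. Let $\psi=(-\varphi_2,\varphi_2,0,0,\dots)$. If $|d_i|\le\theta_i$ and $\sum_i d_i=0$, then $p_{ij}=\theta_i\varphi_j+d_i\psi_j$ belongs to $\mathcal P$. At $v_0=1-\varphi_1$ its copula is
$$
C_p(u,v_0)=uv_0+\varphi_2\sum_id_iw_i(u).\tag{13}
$$
The Kullback–Leibler divergence of the Poisson table with parameter $p$ from the one with parameter $p'$ is at most $N\sum_{i,j}(p_{ij}-p'_{ij})^2/p'_{ij}$.

**Any estimator, $\alpha>2$.** Compare $d=0$ with the vector whose only nonzero entries are $d_1=-d_2=\epsilon N^{-1/2}$. The divergence is $O(\epsilon^2)$, and the copulas differ by $\varphi_2\epsilon N^{-1/2}$ at $(1-\theta_1,v_0)$. For small fixed $\epsilon$, Le Cam's two-point argument gives risk $\gtrsim N^{-1/2}$.

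**Any estimator, $\alpha=2$.** Let $n=\lceil Mn_N\rceil$ for a large constant $M$. Put $d_i=(-1)^i\theta_{4n}/2$ for $2n\le i<4n$ and $d_i=0$ otherwise, and call the resulting table $p^0$. For $n\le l<2n$, form $p^l$ by exchanging $\theta_{2l}$ and $\theta_{2l+1}$ while leaving $d$ fixed. In terms of true ranks this exchanges $d_{2l}$ and $d_{2l+1}$. Evaluating (13) at the boundary between those ranks shows that these copulas are pairwise at least $\varphi_2\theta_{4n}$ apart.

Since $p^0_{ij}\ge\theta_i\varphi_j/2$, the divergence of $p^l$ from $p^0$ is
$$
\lesssim N(\theta_{2l}-\theta_{2l+1})^2/\theta_{2l+1}\lesssim Nn^{-4}\lesssim M^{-4}\log N.
$$
This is below $\frac1{10}\log n$ when $M$ is large. For $n$ alternatives with divergences this small, the minimax risk is at least a constant times their separation (Tsybakov, 2009, Theorem 2.5). The risk is therefore $\gtrsim\theta_{4n}\asymp(\log N/N)^{1/2}$.

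**The sorted plot, $\alpha<2$.** The function $\hat C(\cdot,v_0)$ vanishes at $0$ and is linear on the pooled interval of rows seen once. That interval has length $(cN)^\beta F_N(\infty,1)/T$, which is $\asymp N^{\beta-1}$ with probability tending to one. Put $t_n=\sum_{i\ge n}\theta_i$. For $n=\lceil MN^\beta\rceil$ with $M$ large, the interval contains $[0,t_n]$ with probability tending to one.

Take $d_i=\theta_i$ for $i\ge2n$, $d_1=-t_{2n}$, and all other $d_i=0$. On $[0,t_n]$, the function (13) equals $uv_0+\varphi_2\min(u,t_{2n})$. Since $t_{2n}/t_n\to2^{1-\alpha}\in(0,1)$, it is at distance $\gtrsim t_n\asymp N^{\beta-1}$ from every linear function. This completes the proof of Theorem 2, and of Theorem 3 for $\alpha\ge2$. □

### 6.4 The upper bound in Theorem 3 for $\alpha<2$

Now $\beta>1/2$, and we write $\rho=(N\log N)^{\beta-1}$. We first turn Poisson noise into Gaussian noise. The next lemma is the classical Poisson mixture representation of the noncentral chi-squared law; see Baringhaus and Grübel (2022).

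**Lemma 3.** *Let $X\sim\mathrm{Poi}(y^2)$. Given $X$, let $Y\ge0$ be such that $Y^2$ has the gamma distribution with shape $X+\frac12$ and scale $1$. Then $Y$ has the law of $|y+\mathcal N(0,\frac12)|$. In particular, $\mathbb E\cos(\omega Y)=e^{-\omega^2/4}\cos(\omega y)$.*

*Proof.* Because $x!\,\Gamma(x+\frac12)=\sqrt\pi\,(2x)!/4^x$, the density of $Y$ at $t>0$ is
$$
\sum_{x\ge0}\pi_x(y^2)\frac{2t^{2x}e^{-t^2}}{\Gamma(x+\frac12)}=\frac2{\sqrt\pi}e^{-y^2-t^2}\cosh(2yt)=\frac{e^{-(t-y)^2}+e^{-(t+y)^2}}{\sqrt\pi}.\qquad\square
$$

We can now use a deconvoluting kernel in the manner of Stefanski and Carroll (1990). Let $L$ be the probability density proportional to $z^{-4}\sin^4(z/4)$. Its characteristic function $\hat L$ vanishes outside $[-1,1]$. Set
$$
h=\sqrt{8/\log N},\qquad S=N^{1/32},\qquad B=N^{1/16}/h,
$$
and for $0\le s\le S$ define
$$
g_s(t)=\frac1\pi\int_{-1/h}^{1/h}\hat L(h\omega)\,\frac{\sin(s\omega)}\omega\,e^{\omega^2/4}\cos(\omega t)\,d\omega .
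$$
Then $|g_s|\le B$. By Lemma 3 and Fourier inversion,
$$
k_s(y):=\mathbb Eg_s(Y)=\int_{-s}^s\frac1hL\Big(\frac{y-z}h\Big)dz\in[0,1].
$$
The tails of $L$ give, for $y\ge0$,
$$
|k_s(y)-\mathbf 1_{y\le s}|\lesssim(1+|y-s|/h)^{-3}.\tag{14}
$$

**The estimator.** Assign each unit count at random to one of four tables. These are independent Poisson tables, which we call the pilot, row, column and cell tables. In this subsection, including the definitions of $h$, $S$ and $B$, we let $N$ denote the mean size of each. This changes only constants. The cell table is written $(Z_{ij})$. The symbols $\hat w$, $m(u)$, $\Delta$ and $G$ refer to the pilot table.

Let $A$ be the set of rows whose pilot total is at most $4S^2$. Generate $Y_i$ as in Lemma 3 from the $i$th row total of the row table. For $s\in h\mathbb Z\cap[0,S]$ put
$$
a^s_i=\mathbf 1_{i\in A}\,g_s(Y_i),\qquad\hat H(s)=\frac1N\sum_{i,j}Z_{ij}a_i^s .
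$$
For $u\in N^{-1}\mathbb Z\cap[0,1]$ define row weights $a(u)$ as follows.

* If $m(u)\ge S^2/4$, take $a(u)=\hat w(u)$.
* Otherwise take $a(u)=a^s$, for a grid point $s$ that minimizes $|\hat H(s)-u|$.

Define column weights $b(v)$ in the same way, using the column table. The estimator is
$$
\tilde C(u,v)=\frac1N\sum_{i,j}Z_{ij}a_i(u)b_j(v),
$$
truncated to $[0,1]$. We extend it off the grid by rounding $u$ and $v$ down. This adds an error of at most $2/N$, because copulas are Lipschitz. If the pilot table is empty we return $uv$.

We condition on a pilot table for which $G$ holds in both margins and $\Delta\lesssim\sqrt{\log N/N}$. This event has high probability by (11). On it,
$$
\{i:y_i\le S\}\subset A\subset\{i:y_i\le3S\}.
$$
One margin may have an exponent larger than $\alpha$. Since $W(s,h)=h(s+h)\{N/(s+h)^2\}^\beta$, Lemma 1 holds for both margins with our $\beta$ whenever $s+h\lesssim\sqrt N$. The same is true of the second bound in (4). In particular,
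$$
\sum_{i\in A}\theta_i\lesssim S^2N^{\beta-1},\qquad\sum_{i\in A}\theta_i^2\lesssim S^4N^{\beta-2}.\tag{15}
$$

**Random error.** Let $a$ range over the vectors $a^s$, the vectors $\hat w(u)$ for grid values of $u$, and the constant vector $1$. There are $O(N)$ of these. Let $\bar a$ be the mean of $a$ given the pilot table, so that $0\le\bar a_i\le1$. Define $b$ and $\bar b$ likewise. Then
$$
\begin{aligned}
\frac1N\sum Z_{ij}a_ib_j-\sum p_{ij}\bar a_i\bar b_j={}&\sum\Big(\frac{Z_{ij}}N-p_{ij}\Big)a_ib_j\\
&+\sum p_{ij}(a_i-\bar a_i)b_j+\sum p_{ij}\bar a_i(b_j-\bar b_j).
\end{aligned}\tag{16}
$$

Given $a$ and $b$, the first term is a centered linear combination of independent Poisson variables, with coefficients at most $B^2/N$. Outside $A$ we have $|a_i|\le1$, and similarly for columns. By (15), its variance is $\lesssim N^{-1}+B^4S^2N^{\beta-2}$.

Given $b$, the second term is a sum over $i\in A$ of independent centered variables bounded by $2B^2\theta_i$. The third term has the same form in the columns.

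Apply Bernstein's inequality to the first term and Hoeffding's inequality, with (15), to the others. Then take a union bound over $a$ and $b$. With high probability, (16) is uniformly
$$
O\big((N^{-1/2}+B^2S^2N^{\beta/2-1})\log N\big)=o(\rho),\tag{17}
$$
because $B^2S^2=N^{3/16+o(1)}$ and $\beta>1/2$.

**Systematic error.** Let $\bar a(u)$ be the vector $\bar a$ that corresponds to the selected $a(u)$. Since $\bar a$, $\bar b$, $w$ and $w'$ take values in $[0,1]$, it is enough to show, on the event (17), that
$$
\sum_i\theta_i|\bar a_i(u)-w_i(u)|\lesssim\rho\tag{18}
$$
for all grid values of $u$. The argument for columns is identical.

Suppose first that $s=\sqrt{m(u)}\ge S/2$. On $G$, the weight $\hat w_i(u)$ equals $1$ when $y_i<s-\eta$ and $0$ when $y_i>s+\eta$. Hence $w(u_-)\le\hat w(u)\le w(u_+)$, where $u_+-u_-$ is the $\theta$-mass of the window $|y_i-s|\le\eta$. If the window holds only one entity, then $\hat w(u)$ is itself of the form $w(u')$, and we instead take $u_-=u_+=u'$. In either case Lemma 1 gives $u_+-u_-\lesssim W(s,\eta)/N$.

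Averaging with the pilot counts and using (3) gives $u_--\Delta\le u\le u_++\Delta$. The left side of (18) is therefore at most
$$
u_+-u_-+\Delta\lesssim N^{\beta-1}\eta S^{1-2\beta}+\Delta=o(\rho).
$$

Suppose next that $m(u)<S^2/4$. Put $H(s)=\sum_i\theta_i\mathbf 1_{y_i\le s}$, so that $w_i(H(s))=\mathbf 1_{y_i\le s}$. We have $\bar a_i^s=\mathbf 1_{i\in A}k_s(y_i)$, and $A$ contains every row with $y_i\le S$. By (14) and Lemma 1, for $s\le S$,
$$
\sum_i\theta_i|\bar a_i^s-w_i(H(s))|+\{H(s+h)-H(s)\}\lesssim N^{\beta-1}h^{2-2\beta}+S^2/N\lesssim\rho.\tag{19}
$$
Combining this with (17) for $b=1$ gives $|\hat H(s)-H(s)|\lesssim\rho$ on the grid.

On $G$ we have $\hat w(u)\le w(H(S))$, so $u\le H(S)+\Delta$. Since $H(0)=0$, (19) shows that some grid point has $|H(s)-u|\lesssim\rho$. The selected grid point then has this property too. Finally, $\sum_i\theta_i|w_i(H(s))-w_i(u)|=|H(s)-u|$, and (18) follows from (19).

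Thus $\|\tilde C-C_p\|\lesssim\rho$ with high probability, uniformly in $p$. The error never exceeds one, so its mean is also $O(\rho)$. □

### 6.5 The lower bound in Theorem 3 for $\alpha<2$

Again take $\alpha=\alpha_1$. As in lower bounds for deconvolution (Fan, 1991), we use a perturbation that oscillates too quickly to be seen through the noise. The additional task here is to keep both margins exactly fixed.

Let $\iota=\sqrt{-1}$ and $Q(z)=\exp\{\iota z-(1-\iota z)^{1/2}\}$, with the principal square root. On the real line $q=\operatorname{Re}Q$ is even, $\operatorname{Im}Q$ is odd, and $q(0)>0$. The function $Q$ is analytic for $\operatorname{Im}z>-1$, and
$$
|Q(z)|\le\exp\{-\operatorname{Im}z-(|\operatorname{Re}z|/2)^{1/2}\}\qquad(\operatorname{Im}z\ge0).\tag{20}
$$

**Lemma 4.** *We have $\int_0^\infty q(y)\,dy=0$. Uniformly in $\Omega\ge1$ and integers $x\ge0$,*
$$
\Big|\int_0^\infty q(\Omega y)\pi_x(y^2)\,dy\Big|\lesssim e^{-\Omega^2/8}.
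$$

*Proof.* The second integral equals $\frac12\int_{\mathbb R}Q(\Omega y)\pi_x(y^2)\,dy$. For real $y$ and $t\ge0$,
$$
|\pi_x((y+\iota t)^2)|=e^{2t^2}\pi_x(y^2+t^2)\le e^{2t^2}.
$$
By (20) we may move the contour to $\mathbb R+\iota t$, where the integral is $O(e^{2t^2-\Omega t})$. Take $t=\Omega/4$. For the first claim, omit the factor $\pi_x$ and let $t\to\infty$. □

**Two priors.** Put $\Omega=4\sqrt{\log N}$ and $R=(\log N)^2$. For a small constant $\kappa>0$, define a signed measure on $(0,\infty)$ by
$$
\nu(dy)=\kappa N^\beta\Omega^{2\beta-1}q(\Omega y)\,dy .
$$
Let $\mathcal B=\{i\le N^\gamma:y_i\le3R\}$. Call $i\in\mathcal B$ a *signal row* if $i$ is odd and $y_i\le R$. For a signal row put $I_i=(y_{i+2},y_i]$ and $f_i=\nu(I_i)/\lambda_i$. For all other rows put $f_i=0$. By (4) and (20), signal rows satisfy
$$
|f_i|\le\frac{|\nu|(I_i)}{\lambda_i}\lesssim\kappa(\Omega y_i)^{2\beta-1}\sup_{y\in I_i}|q(\Omega y)|\lesssim\kappa(1+\Omega y_i)^{-9}.\tag{21}
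$$
Fix $\kappa$ so that $|\nu|(I_i)\le\lambda_i$.

The intervals $I_i$ tile an interval $(y',y'']$ with $y'\lesssim1/N$ and $y''\asymp R$. By (20), its complement has $|\nu|$-measure $o(1)$. Recall that $x\pi_x(\lambda)=\lambda\pi_{x-1}(\lambda)$ and $|\pi'_{x-1}|\le1$. Lemma 4 now gives
$$
\sum_i\lambda_if_i=o(1),\qquad x\Big|\sum_if_i\pi_x(\lambda_i)\Big|\le o(1)+\sum_{\text{signal }i}\lambda_i(\lambda_i-\lambda_{i+2})\lesssim R^4,\tag{22}
$$
uniformly in $x\ge1$.

Draw independent signs $\sigma_i\in\{-1,1\}$ for $i\in\mathcal B$. Their means are $0$ under prior $\Pi_0$ and $f_i$ under prior $\Pi_1$. In the family of Section 6.3, take
$$
d_i=\theta_i\sigma_i\quad(i\in\mathcal B),\qquad d_1=-\sum_{i\in\mathcal B}\theta_i\sigma_i,
$$
and all other $d_i=0$. For large $N$ we have $1\notin\mathcal B$ and $|d_1|\le\theta_1$. Finally, permute the row labels in $\mathcal B$ uniformly at random. Both priors are supported on $\mathcal P$, and the permutation does not change the copula.

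**The copulas are separated.** Choose $z_0>0$ with $q>0$ on $[0,z_0]$, and let $u_0=\sum_i\theta_i\mathbf 1_{y_i\le z_0/\Omega}$. The quantity
$$
\sum_id_iw_i(u_0)=\sum_{i\in\mathcal B,\ y_i\le z_0/\Omega}\theta_i\sigma_i
$$
has mean zero under $\Pi_0$. Under $\Pi_1$ its mean is
$$
N^{-1}\{\nu((0,z_0/\Omega])+O(1)\}\asymp N^{\beta-1}\Omega^{2\beta-2}\asymp\rho .
$$
Under either prior, (4) bounds its standard deviation by
$$
\Big(\sum_{i\in\mathcal B}\theta_i^2\Big)^{1/2}\lesssim R^2N^{\beta/2-1}=o(N^{-1/2})=o(\rho).\tag{23}
$$
By (13), $C_p(u_0,v_0)$ concentrates under the two priors at values whose difference is of order $\rho$. An estimator with worst-case risk $o(\rho)$ along a subsequence would therefore distinguish the priors with error probability tending to zero. We rule this out by showing that the two laws of the data are at total variation distance $o(1)$.

**The data are not separated.** By (22) and (23), $\mathbb E|d_1|=o(N^{-1/2})$ under both priors. By the divergence bound in Section 6.3 and Pinsker's inequality, replacing $d_1$ by $0$ changes each law by $O(\sqrt N\,\mathbb E|d_1|)=o(1)$. We make this replacement.

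The rows outside $\mathcal B$ are now independent of those inside, with the same law under both priors. Before the permutation, row $i\in\mathcal B$ has total $X_i\sim\mathrm{Poi}(\lambda_i)$, independent of its sign. Given its total and its sign, the row is multinomial with probabilities $\varphi+\sigma_i\psi$. Because of the permutation, the data can be generated, by a rule common to both priors, from the numbers
$$
\#\{i\in\mathcal B:X_i=x,\ \sigma_i=\pm1\},\qquad x\ge1.\tag{24}
$$
It suffices to compare the two laws of (24).

Couple the two models independently across rows, so that they have the same totals and their signs $\sigma_i^0$ and $\sigma_i^1$ differ with probability $|f_i|/2$. Put
$$
\zeta_x=\frac12\sum_{\text{signal }i}\mathbf 1_{X_i=x}(\sigma_i^1-\sigma_i^0),\qquad M_x=\#\{\text{even }i\in\mathcal B:X_i=x\}.
$$
These two variables are independent. Condition on all totals and on the signs of the odd rows. The number of plus signs at level $x$ is then a constant plus a $\mathrm{Bin}(M_x,\frac12)$ variable, independently over $x$. The constants in the two models differ by $\zeta_x$.

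A unit shift moves the law $\mathrm{Bin}(M,\frac12)$ in total variation by its largest atom, which is at most $(1+M)^{-1/2}$. By (6), some signal row has a total above $4R^2$ with probability at most $N^\gamma e^{-R^2}=o(1)$. The distance between the laws of (24) is therefore at most
$$
o(1)+\sum_{1\le x\le4R^2}\mathbb E|\zeta_x|\;\mathbb E(1+M_x)^{-1/2}.\tag{25}
$$

For these $x$, the number of even rows with $\lambda_i\in[x,x+\sqrt x]$ is $\asymp N^\beta x^{-1/2-\beta}$. All of them lie in $\mathcal B$ and have $\pi_x(\lambda_i)\gtrsim x^{-1/2}$. Hence $\mathbb EM_x\gtrsim N^\beta x^{-2}$. As $M_x$ is a sum of independent indicators,
$$
\mathbb E(1+M_x)^{-1}=\int_0^1\mathbb E\,t^{M_x}dt\le\int_0^1e^{-(1-t)\mathbb EM_x}dt\le1/\mathbb EM_x.
$$
Thus $\mathbb E(1+M_x)^{-1/2}\lesssim xN^{-\beta/2}$.

Bounding the mean of $\zeta_x$ by (22), and its variance term by term, gives
$$
\mathbb E|\zeta_x|\lesssim R^4/x+\Big(\sum_i|f_i|\pi_x(\lambda_i)\Big)^{1/2}.
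$$
By the Cauchy–Schwarz inequality and $\sum_x x^{-2}<\infty$, the sum in (25) is
$$
\lesssim R^6N^{-\beta/2}+\Big(N^{-\beta}\sum_i|f_i|\,\mathbb EX_i^4\Big)^{1/2}.
$$
Finally, $\mathbb EX_i^4\lesssim\lambda_i(1+y_i)^6$. By (21), and Lemma 1 with $s=0$ and $h=1/\Omega$,
$$
N^{-\beta}\sum_i|f_i|\,\mathbb EX_i^4\lesssim N^{-\beta}\sum_i\lambda_i(1+\Omega y_i)^{-3}\lesssim\Omega^{2\beta-2}\to0 .
$$
So (25) tends to zero, and the minimax risk is $\gtrsim\rho$. This completes the proof of Theorem 3. □
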